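\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Learning Curves for Embedding Vectors of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding of $n$ words in dimension $d$ has $nd$ parameters. It is typically learned from a table of co-occurrences that is mostly empty and that depends nonlinearly on the vectors. We determine exactly how well an embedding can be learned from order $nd$ samples, whenever $d\to\infty$ and $d/n\to0$. The model allows any centered sub-Gaussian law for the coordinates, unequal word frequencies, and a general nonlinear link, such as a neural network applied to the inner products within a window of words. We show that the mutual information converges to a finite-dimensional minimum, whose minimizer gives the optimal held-out loss and the optimal error of each word. The result includes noisy and one-bit completion of matrices and tensors of growing rank. The proof rests on a resampling argument, which shows that the posterior mean is nearly independent of every statistic that carries $o(nd)$ information.
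\end{abstract}

\section{Introduction}

An embedding assigns a vector $\bs x_i\in\R^d$ to each of $n$ discrete tokens, which we call words. The vectors are fitted so that their inner products predict which words occur together. The main statistical question is how accurately this can be done from a corpus of a given size.

Azar, Emami, Fletcher and Rangan \cite{azar} study this question in a Poisson model for co-occurrence counts. They fix the dimension $d$, take the pointwise mutual information (PMI) of a pair to be of order $n^{-1/2}$, and use order $n^2$ samples. After replacing the counts by Gaussian variables, they compute the error of an approximate message passing (AMP) algorithm. They leave open models in which a neural network describes the correlations.

In this work the dimension grows, the PMI is of order one, and the number of samples $N$ is proportional to the number of parameters. The basic example is
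\begin{equation}\label{eq:counts}
 Z_{ij}\sim\mathrm{Poisson}\bigl(Np_i^up_j^v\,e^{\beta S_{ij}-\beta^2/2}\bigr),
 \qquad S_{ij}=\frac{\bs x_i\cdot\bs x_j}{\sqrt d},\qquad N\asymp nd,\qquad 1\ll d\ll n,
\end{equation}
where $p_i^u$ and $p_j^v$ are the frequencies of the target word $i$ and the context word $j$. Most pairs are never seen, and each sample carries a constant amount of information, so the likelihood cannot be expanded to second order. We ask for the smallest error that any estimator can achieve.

The paper has three contributions.
\begin{itemize}
\item \emph{Exact learning curve:} For a general link on tuples of words, we find the limit of the mutual information (Theorem~\ref{thm:mi}). From it we obtain the optimal held-out loss, the optimal error of each word, and the posterior law of the similarity scores (Theorem~\ref{thm:risk}). No rate is assumed in $1\ll d\ll n$, no convexity is assumed of the link, and discontinuous phase transitions are covered.
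\item \emph{A resampling principle:} Given any statistic with $o(nd)$ information, we construct a copy of the whole problem that is independent of the statistic and has almost the same posterior mean (Proposition~\ref{prop:copy}). This gives a central limit theorem under the posterior. It does not need the observations to form a locally tree-like graph, which fails when $d$ is a large power of $n$.
\item \emph{Frequencies and thresholds:} We solve \eqref{eq:counts} for Gaussian vectors. A word with $N_i$ expected occurrences is learned with squared correlation $N_i/(N_i+N_*)$, where $N_*$ is an explicit multiple of $d$. We also find the sharp sample threshold for log-concave links (Section~\ref{sec:examples}).
\end{itemize}
The results are information-theoretic. We do not give an efficient algorithm that attains them.

\medskip
\noindent\textbf{Prior work:} At fixed rank with weak signals, a channel matters only through its Fisher information \cite{lesieur}. The limiting mutual information is then known for matrices and tensors \cite{lelarge,chen}, including heteroscedastic noise \cite{behne,zhang}. With Gaussian noise on every entry, these results extend to slowly growing rank \cite{bkr}, and to sublinear rank for rotation-invariant priors \cite{husson}. For sparse observations and growing rank, error bounds are known up to constant or logarithmic factors, for example in \cite{kmo,negahban,mao}.

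Exact formulas with nonlinear channels are known for generalized linear models \cite{glm}, where the design is given. They are also known for matrix sensing at proportional rank \cite{xu}, under a central limit assumption on the measurements that excludes sampled entries. Denoising at proportional rank under non-Gaussian noise is studied in \cite{he}.

The closest earlier work is non-rigorous. Kabashima et al.\ \cite{kabashima} proposed a replica formula for factorization with general priors and channels. Maillard et al.\ \cite{maillard} argued that it is not exact when $d\asymp n$. Cavaliere et al.\ \cite{cavaliere} applied the replica method to sparsely sampled matrices and tensors with $1\ll d\ll n$. Our formula has the replica-symmetric form anticipated in these papers. To our knowledge, it has not been proved before in this regime.

The proof borrows several ideas. We use Marton's coupling \cite{marton}, to which we add a bound on the information that the coupling reveals. The resulting property resembles extremality in ergodic theory; see \cite{austin}. We reveal a few variables as in \cite{montanari}, and treat projections by the two-sample method of \cite{diaconis,reeves}. The limit is identified by the Hamilton--Jacobi method of Mourrat and coauthors \cite{chen,dominguez}, with an averaging step modeled on Harris' inequality \cite{harris}.

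\section{Problem Formulation}

\subsection{Embedding Model}

Word $i\in[n]$ has a known class $c(i)\in[r]$ and an unknown vector $\bs x_i$, which is row $i$ of a matrix $X\in\R^{n\times d}$. A class can record a frequency band, or whether a word is a target or a context. The entries of $X$ are independent, and $X_{il}$ has law $P_{c(i)}$.

Fix a window length $k\ge2$ and a family $\A$ of subsets of $[k]$, each with at least two elements. An ordered tuple $\bs i=(i_1,\dots,i_k)$ of distinct words has the \emph{pattern} $\bs c=(c(i_1),\dots,c(i_k))$ and the \emph{scores}
\begin{equation}\label{eq:scores}
 S_{\bs i}=(S_{\bs i,A})_{A\in\A},\qquad
 S_{\bs i,A}=\frac1{\sqrt d}\sum_{l=1}^d\prod_{a\in A}X_{i_al}.
\end{equation}
For $|A|=2$ the score is a normalized inner product.

\subsection{Poisson Measurements}

Let $(\mathcal Y,\nu)$ be a standard probability space of labels. For each pattern, let $W_{\bs c}:\mathcal Y\times\R^{\A}\to[0,\infty)$ be a measurable \emph{link}, and write $W_{\bs i}(y)=W_{\bs c}(y,S_{\bs i})$. Given $X$, the corpus $Z_t$ is a Poisson process of samples $(\bs i,y)$ with intensity
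\begin{equation}\label{eq:intensity}
 \frac{t\,nd}{n^k}\,W_{\bs i}(y)\,\nu(dy).
\end{equation}
Thus $t$ is proportional to the number of samples per parameter.

The model \eqref{eq:counts} has $k=2$, a single label and an exponential link. If $\int W_{\bs c}(y,s)\nu(dy)=1$, then tuples are sampled uniformly and their scores pass through a channel. This gives matrix completion for $k=2$ and tensor completion for $\A=\{[k]\}$. If $\A$ consists of all pairs, the link can be a neural network applied to all the similarities in a window.

\section{Bayesian Estimation}

\subsection{Performance Measures}

The corpus does not change when the $d$ coordinates are permuted. To discuss the vectors themselves, we therefore allow side information. Let $\pi_c$ be the limiting fraction of words in class $c$. For $h\in[0,\infty)^r$, the data $D=D_{t,h}$ consist of $Z_t$ and the vectors
\[
 \sqrt{2h_{c(i)}/\pi_{c(i)}}\;\bs x_i+\bs z_i,\qquad i\in[n],
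\]
where the $\bs z_i$ are independent standard Gaussian vectors. The case of interest is $h=0$. Let $M=\E[X\mid D]$, with rows $\bs m_i$, and define
\[
 \I_n(t,h)=\frac{I(X;D)}{nd},\qquad
 \mathrm{mse}_{n,c}(t,h)=\frac1d\E|\bs x_i-\bs m_i|^2\quad\text{for }c(i)=c .
\]
If an intensity $w$ is predicted by $\widehat w$, the excess negative log likelihood on fresh data is $\mathcal L(w,\widehat w)=w\log(w/\widehat w)-w+\widehat w$. The best predictor is $\widehat W_{\bs i}(y)=\E[W_{\bs i}(y)\mid D]$. With $\phi(w)=w\log w$, the optimal held-out loss is therefore
\[
 L_n(t,h)=\frac1{n^k}\sum_{\bs i}\E\int\bigl[\phi(W_{\bs i})-\phi(\widehat W_{\bs i})\bigr]d\nu .
\]

\subsection{Two Low-Dimensional Problems}

The answer is expressed through a vector of \emph{overlaps} $q\in[0,1]^r$. Let $I_c(\gamma)=I(x;\sqrt\gamma\,x+z)$ for independent $x\sim P_c$ and $z\sim\mathcal N(0,1)$. The prior enters through
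\begin{equation}\label{eq:K}
 K(q)=\sum_c\pi_c\sup_{\gamma\ge0}\Bigl\{I_c(\gamma)-\frac\gamma2(1-q_c)\Bigr\}.
\end{equation}

For a pattern $\bs c$, put $\pi_{\bs c}=\prod_a\pi_{c_a}$ and $q_A=\prod_{a\in A}q_{c_a}$. Let $G_0\sim\mathcal N(0,\operatorname{diag}(q_A))$ and $G_1\sim\mathcal N(0,\operatorname{diag}(1-q_A))$ be independent, and let $G=G_0+G_1$. Here $G_0$ plays the role of the known part of the scores. Set $w_{\bs c}(y,p)=\E W_{\bs c}(y,p+G_1)$. The link enters through
\begin{equation}\label{eq:J}
 J(q)=\sum_{\bs c}\pi_{\bs c}\,\E\int\bigl[\phi(W_{\bs c}(y,G))-\phi(w_{\bs c}(y,G_0))\bigr]\nu(dy).
\end{equation}

\section{Analysis in the Large System Limit}

\subsection{Formal model}

We let $n\to\infty$ with $r$, $k$, $\A$, the priors and the links fixed. We assume the following.
\begin{itemize}
\item[(A1)] $d\to\infty$ and $d/n\to0$. Class $c$ has $n_c$ words, and $n_c/n\to\pi_c>0$.
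\item[(A2)] Each $P_c$ is sub-Gaussian, with mean zero and variance one.
\item[(A3)] For almost every $y$, the function $W_{\bs c}(y,\cdot)$ is continuous Lebesgue almost everywhere. Also, $\limsup_n\E\int W_{\bs i}^3\,d\nu<\infty$ for each pattern.
\end{itemize}
The moment bound holds for links of polynomial growth in $s$, uniformly in $y$. If $\A$ contains only pairs, it also holds for links bounded by $Ce^{C|s|}$. Additive Gaussian noise is included by taking $\nu$ to be the Cauchy law. By the central limit theorem, $S_{\bs i}$ converges in law to the standard Gaussian vector $G$.

\subsection{Main results}

\begin{theorem}\label{thm:mi}
Under (A1)--(A3), for all $t\ge0$ and $h\in[0,\infty)^r$,
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\I_n(t,h)=\I^*(t,h):=\min_{q\in[0,1]^r}\bigl\{K(q)+tJ(q)+h\cdot(\bs 1-q)\bigr\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:risk}
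Under (A1)--(A3), the function $K+tJ$ has a unique minimizer $q$ for all but countably many $t>0$. For every $t>0$ with a unique minimizer, the following hold.
\begin{itemize}
\item[(a)] $L_n(t,0)\to J(q)$.
\item[(b)] $\lim_{h\downarrow0}\limsup_n|\mathrm{mse}_{n,c}(t,h)-(1-q_c)|=0$ for each class $c$, where $h$ has positive coordinates.
\item[(c)] For a tuple $\bs i$ with pattern $\bs c$ and each $A\in\A$,
\[
 \liminf_n\E\Var(S_{\bs i,A}\mid Z_t)\ge1-q_A .
\]
Suppose that $p\mapsto w_{\bs c}(\cdot,p)$ is a continuous injection of $\R^{\A}$ into $L^1(\nu)$. Then $\E\Var(S_{\bs i,A}\mid Z_t)\to1-q_A$. Moreover, there is a function $\widehat S$ of $Z_t$ such that the law of $S_{\bs i}-\widehat S$ given $Z_t$ converges weakly, in probability, to the law of $G_1$.
\end{itemize}
\end{theorem}

To interpret the formula, consider an interior minimizer at which $J$ is differentiable. It satisfies $1-q_c=2I_c'(\gamma_c)$ with $\gamma_c=-(2t/\pi_c)\,\partial_cJ(q)$. A word of class $c$ is therefore learned as well as if each of its coordinates were seen in Gaussian noise at signal-to-noise ratio $\gamma_c$. These equations may have several solutions, and \eqref{eq:main} selects among them. Parts (a) and (c) use no side information. The convergence in (c) needs some condition on the link, since an even link can hide the sign of a score.

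\section{Proofs}

\subsection{Preliminaries}

Write $\|B\|_n^2=\E\|B\|_F^2/(nd)$. The law of $(X,M)$ is invariant under permutations of the coordinates, and under permutations of the words within a class. By Jensen's inequality, the entries of $X$ and $M$ have bounded moments of every order. By H\"older's inequality, mean square closeness of such entries then passes to any fixed polynomial in them. We use these facts, and the following standard ones, throughout.

\medskip\noindent
(F1) \emph{Gaussian channels} \cite{gsv,payaro}. The function $\I_n(t,\cdot)$ is concave, and $\partial_{h_c}\I_n=\frac{n_c}{n\pi_c}\mathrm{mse}_{n,c}$. This derivative is nonincreasing in every coordinate of $h$. If $\Xi$ is a standard Gaussian matrix independent of $(X,R)$, then $I(X;\sqrt\delta X+\Xi\mid R)\le\frac\delta2\E\|X-\E[X\mid R]\|_F^2$.

\medskip\noindent
(F2) \emph{Poisson channels} \cite{kabanov,gsvp}. We have $\I_n(t,h)=\I_n(0,h)+\int_0^tL_n(s,h)\,ds$. The integrand is bounded by (A3) and nonincreasing in $s$ by Jensen's inequality. Hence
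\begin{equation}\label{eq:tangent}
 \I_n(t',h)\le\I_n(t,h)+(t'-t)L_n(t,h)\qquad\text{for all }t,t'\ge0 .
\end{equation}

\medskip\noindent
(F3) \emph{Operator norms} \cite[Theorem 4.4.5]{vershynin}. Any fixed $\ell\ge d$ rows of $X$ form a matrix of expected operator norm $O(\sqrt\ell)$. By Jensen's inequality, so do the same rows of $M$. Suppose that $B$ has $\ell$ rows, $\|B\|_{\op}=O_P(\sqrt\ell)$, $|\bs f|^2=o_P(d)$, and $j$ is a uniform row index independent of $(B,\bs f)$. Then
\begin{equation}\label{eq:avg}
 B_j\cdot\bs f/\sqrt d\to0\quad\text{in probability},
\end{equation}
because the conditional mean square is at most $\|B\|_{\op}^2|\bs f|^2/(\ell d)$. Here $\bs f$ may depend on $B$.

\medskip\noindent
(F4) \emph{Permutation sums.} Let $\bs a,\bs v\in\R^d$ be independent, and let $\bs v$ have exchangeable coordinates. Let $\bar a,\bar v$ be the averages of the coordinates. Given $\bs a$ and the unordered entries of $\bs v$, the sum $\bs a\cdot\bs v$ has mean $d\bar a\bar v$ and variance $V=|\bs a-\bar a\bs1|^2|\bs v-\bar v\bs1|^2/(d-1)$. Its Kolmogorov distance from the matching Gaussian law is at most $C\sum_l|a_l-\bar a|^3\sum_l|v_l-\bar v|^3/(dV^{3/2})$ \cite{bolthausen}. Now suppose that, in probability,
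\[
 |\bs a|^2/d\to s,\quad|\bs v|^2/d\to\sigma^2,\quad\bar v\to0,\quad
 \bar a=O_P(d^{-1/2}),\quad\textstyle\sum_l(a_l^4+v_l^4)=O_P(d).
\]
It follows that $\bs a\cdot\bs v/\sqrt d\Rightarrow\mathcal N(0,s\sigma^2)$.

\medskip\noindent
(F5) \emph{Information bounds.} An integer variable $\xi$ has entropy at most $C\log(2+\E|\xi|)$. If $\ell$ variables with second moments at most $2$ are seen in independent Gaussian noise of variance $\kappa^2$, the information revealed is at most $\frac\ell2\log(1+2/\kappa^2)$.

\medskip
Each summand in \eqref{eq:K} is convex and lower semicontinuous. It vanishes at $q_c=0$ and is positive elsewhere, because $I_c$ is concave with $I_c'(0)=1/2$. So $K$ is strictly increasing in each coordinate where it is finite.

Call a link \emph{smooth} if it is a positive constant plus a finite sum of terms $1_E(y)g(s)$, with $g\ge0$ smooth and compactly supported. By (A3) and Fatou's lemma, each $W_{\bs c}$ is a limit of smooth links in $L^2(\nu\otimes\mathrm{Law}(G))$. We pass to such limits using
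\begin{equation}\label{eq:phi}
 |\phi(a)-\phi(b)|\le C|a-b|^{1/2}+(a+b)|a-b|
\end{equation}
and the fact that conditional expectation is a contraction in $L^2$.

\begin{lemma}\label{lem:J}
The function $J$ is continuous and nonincreasing. It is concave on every segment whose endpoints are ordered coordinatewise.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $J$ is a uniform limit of the functions obtained from smooth links, so we may assume that the links are smooth. Fix a pattern and $Q\in[0,1]^{\A}$. Let the coordinates of $G$ be independent Brownian motions at time one, and let $\mathcal F_Q$ reveal motion $A$ up to time $Q_A$. Put
\[
 (w,w_A)=\E\bigl[(W_{\bs c},\partial_AW_{\bs c})(y,G)\mid\mathcal F_Q\bigr],\qquad\Psi(Q)=\E\int\phi(w)\,d\nu .
\]
The heat equation gives $\partial_A\Psi=\frac12\E\int w_A^2/w\,d\nu$. The map $(w,w_A)\mapsto w_A^2/w$ is convex, so $\partial_A\Psi$ is nonnegative and nondecreasing in every coordinate of $Q$. The partial derivatives of the monomials $q\mapsto q_A$ have the same two properties. By the chain rule, so do those of $-J$, and the lemma follows.
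\end{proof}

By (F1) and (F2), the functions $\I_n$ are uniformly Lipschitz. Fix a subsequence along which they converge locally uniformly to a function $\I$. Call $(t,h)$ \emph{regular} if all $h_c>0$ and $\I(t,\cdot)$ is differentiable at $h$. For each $t$, almost every $h$ gives a regular point. At such a point write $\nabla_h\I=\bs1-q(t,h)$. By concavity,
\begin{equation}\label{eq:mse}
 \mathrm{mse}_{n,c}(t,h)\to1-q_c(t,h).
\end{equation}
In particular, $q(t,h)\in[0,1]^r$ is nondecreasing in $h$. In the next three subsections we fix a regular point, write $q=q(t,h)$, and take limits along the subsequence.

\subsection{Stability of the Posterior Mean}

\begin{lemma}\label{lem:stable}
Suppose that $I(X;R\mid D)=o(nd)$. Then every estimator $\widetilde M$ based on $(D,R)$, with $\|\widetilde M\|_n$ bounded, satisfies
\[
 \|X-\widetilde M\|_n^2=\|X-M\|_n^2+\|\widetilde M-M\|_n^2+o(1).
\]
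\end{lemma}

\begin{proof}
Let $M^+=\E[X\mid D,R]$, and let $Y=\sqrt\delta X+\Xi$ with fresh Gaussian noise. The chain rule gives $I(X;Y\mid D)\le I(X;R\mid D)+I(X;Y\mid D,R)$. Adding $Y$ to the data is equivalent to raising $h$ by $\delta\pi/2$. Hence, by (F1),
\[
 \I(t,h+\delta\pi/2)-\I(t,h)\le\frac\delta2\liminf_n\|X-M^+\|_n^2 .
\]
Let $\delta\downarrow0$. By \eqref{eq:mse}, we get $\liminf\|X-M^+\|_n^2\ge\pi\cdot(\bs1-q)=\lim\|X-M\|_n^2$. By orthogonality, $\|M^+-M\|_n\to0$. Finally, $\|X-\widetilde M\|_n^2=\|X-M^+\|_n^2+\|\widetilde M-M^+\|_n^2$.
\end{proof}

\subsection{Resampling}

Part (a) of the next lemma is Marton's coupling \cite{marton}. Part (b) bounds what the coupling reveals.

\begin{lemma}\label{lem:marton}
Let $\theta$ and $\omega=(\omega_1,\dots,\omega_\ell)$ be random elements of standard Borel spaces. Let $\mu_j$ be the law of $\omega_j$ given $(\theta,\omega_1,\dots,\omega_{j-1})$, and let $p_j$ be probability measures that depend only on $\theta$. Put $\delta_j=\|\mu_j-p_j\|_{\rm TV}$ and $\delta=\ell^{-1}\sum_j\E\delta_j$. From $(\theta,\omega)$ and independent randomness, one can construct $\omega'$ with the following properties.
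\begin{itemize}
\item[(a)] Given $\theta$, the law of $\omega'$ is $\bigotimes_jp_j$. The expected number of $j$ with $\omega_j'\ne\omega_j$ is at most $\delta\ell$.
\item[(b)] Suppose that $\E\int\log_+^2(dp_j/d\rho_j)\,dp_j\le C_0$ for all $j$, where the $\rho_j$ are nonrandom probability measures. Then $I(\theta;\omega'\mid\omega)\le C\ell\sqrt\delta$, where $C$ depends only on $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $(\theta,\omega)$, treat the indices $j$ independently. Keep $\omega_j'=\omega_j$ with probability $\frac{d(\mu_j\wedge p_j)}{d\mu_j}(\omega_j)$. Otherwise draw $\omega_j'$ from $\chi_j=(p_j-\mu_j)_+/\delta_j$. Given $\theta$ and all earlier coordinates of $\omega$ and $\omega'$, the law of $\omega_j'$ is $p_j$, and a new draw has probability $\delta_j$. This proves (a).

Let $R_j=*$ if $\omega_j$ is kept, and $R_j=\omega_j'$ otherwise. Then $\omega'$ is a function of $(\omega,R)$, and the $R_j$ are independent given $(\theta,\omega)$. Therefore
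\[
 I(\theta;\omega'\mid\omega)\le\sum_jI(\theta,\omega;R_j)
 \le\sum_j\Bigl(H(1_{\{R_j=*\}})+\E\bigl[\delta_j\,\mathrm{KL}(\chi_j\|\rho_j)\bigr]\Bigr).
\]
The entropy term is at most $C\sqrt{\E\delta_j}$. Since $\delta_j\chi_j\le p_j$, the Cauchy--Schwarz inequality gives
\[
 \delta_j\,\mathrm{KL}(\chi_j\|\rho_j)\le\delta_j\log\frac1{\delta_j}
 +\sqrt{\delta_j}\Bigl(\int\log_+^2\frac{dp_j}{d\rho_j}\,dp_j\Bigr)^{1/2}.
\]
This also has expectation at most $C\sqrt{\E\delta_j}$. Sum over $j$ and use the concavity of the square root.
\end{proof}

\begin{proposition}\label{prop:copy}
Let $T$ be any random element with $I(T;X,D)\le\varepsilon_n\,nd$, where $\varepsilon_n\to0$. On an extended probability space there is a pair $(X',D')$ that has the law of $(X,D)$ and is independent of $T$, such that $M'=\E[X'\mid D']$ satisfies
\[
 \|X-X'\|_n^2\le C\varepsilon_n^{1/4},\qquad\|M-M'\|_n\to0 .
\]
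\end{proposition}

\begin{proof}
\emph{Step 1: the vectors.} Apply Lemma~\ref{lem:marton}(a) with $\theta=T$, with the entries of $X$ as $\omega$, and with their priors as the $p_j$. The chain rule gives $\sum_j\E\,\mathrm{KL}(\mu_j\|p_j)=I(T;X)$, so $\delta\le\sqrt{\varepsilon_n}$ by Pinsker's inequality. We obtain $X'$ with the prior law, independent of $T$, which differs from $X$ in an expected fraction at most $\sqrt{\varepsilon_n}$ of the entries. Bounded fourth moments give $\|X-X'\|_n^2\le C\varepsilon_n^{1/4}$.

Let $S'_{\bs i}$ and $W'_{\bs i}$ be computed from $X'$. Draw $i_1,\dots,i_k$ independently and uniformly. They are distinct with probability tending to one. Expand $S_{\bs i,A}-S'_{\bs i,A}$ by changing one word at a time. Because $|A|\ge2$, each term has the form $B_{i_b}\cdot\bs f/\sqrt d$. Here $B$ is $X$ or $X'$, and $\bs f$ is a coordinatewise product that does not involve $i_b$ and has a factor $\bs x_{i_a}-\bs x'_{i_a}$. So $\E|\bs f|^2=o(d)$, and \eqref{eq:avg} gives $S_{\bs i}-S'_{\bs i}\to0$ in probability. Thus $(S_{\bs i},S'_{\bs i})\Rightarrow(G,G)$ for each pattern. By (A3) and the continuous mapping theorem,
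\begin{equation}\label{eq:Wclose}
 n^{-k}\sum_{\bs i}\E\int|W_{\bs i}-W'_{\bs i}|\,d\nu\to0 .
\end{equation}

\emph{Step 2: the data.} Assign each sample of $Z_t$ independently to one of $nd$ batches, chosen uniformly. This changes neither the posterior nor any of the mutual informations above. Now $D$ consists of $2nd$ components $\omega_j$: the batches and the entries of the side information. Given $X$ they are independent, with laws $p_j^X$. A batch is a Poisson process with intensity $tn^{-k}W_{\bs i}\,d\nu$.

Apply Lemma~\ref{lem:marton} with $\theta=(T,X,X')$ and $p_j=p_j^{X'}$, and call the output $D'$. Given $\theta$, it has the law of the data generated from $X'$. Hence $(X',D')$ has the law of $(X,D)$ and is independent of $T$.

We check that $\delta\to0$. Since $X'$ is independent of $D$ given $(T,X)$, we have $\sum_j\E\,\mathrm{KL}(\mu_j\|p_j^X)=I(T;D\mid X)=o(nd)$. So $\|\mu_j-p_j^X\|_{\rm TV}$ tends to zero on average. So does $\|p_j^X-p_j^{X'}\|_{\rm TV}$. For a Gaussian component, this distance vanishes unless the corresponding entry of $X$ was changed. For a batch, it is at most the $L^1$ distance between the intensities, and \eqref{eq:Wclose} applies.

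Next we check the hypothesis of part (b). For a Gaussian component, take $\rho_j=\mathcal N(0,1)$. For a batch, let $\rho_j$ be its law under the link $W\equiv1$. The log likelihood ratio is then at most $t+\sum\log_+W'_{\bs i}(y)$, where the sum runs over the samples in the batch. This has bounded second moment by (A3). We conclude that $I(X;D'\mid D)=o(nd)$.

\emph{Step 3: the posterior mean.} The matrix $M'$ is an estimator of $X$ based on $(D,D')$, and
\[
 \|X-M'\|_n\le\|X'-M'\|_n+o(1)=\|X-M\|_n+o(1).
\]
Lemma~\ref{lem:stable} with $R=D'$ now gives $\|M'-M\|_n\to0$.
\end{proof}

\subsection{The Posterior Law of the Scores}

We first show that averages over the coordinates concentrate and factorize.

\begin{lemma}\label{lem:lln}
For distinct words $i_1,\dots,i_j$ and fixed polynomials $g_1,\dots,g_j$ on $\R^2$,
\[
 \frac1d\sum_{l=1}^d\prod_{a=1}^jg_a(X_{i_al},M_{i_al})-\prod_{a=1}^j\E g_a(X_{i_a1},M_{i_a1})\to0
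 \quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We use induction on $j$. Let $f_l$ be the product of the first $j-1$ factors at coordinate $l$, with $f_l=1$ if $j=1$. Let $\bs g_i$ be the vector with entries $g_j(X_{il},M_{il})$, and let $\bar g_i$ be their average. Let $T$ consist of the integers $\lfloor nf_l\rfloor$ for $l\le d$ and $\lfloor d\bar g_i\rfloor$ for $i\le n$. By (F5) and (A1), its entropy is $O(d\log n+n\log d)=o(nd)$. Take the copy from Proposition~\ref{prop:copy}, and define $\bs g_i'$ from it.

By symmetry we may draw $i=i_j$ uniformly from its class, excluding $i_1,\dots,i_{j-1}$. Then $\E|\bs g_i-\bs g_i'|^2=o(d)$. For each value of $i$, the average $\bar g_i$ is within $1/d$ of a function of $T$, while $\bar g_i'$ is independent of $T$ and has the same law. Hence $\Var(\bar g_i)\to0$.

The vector $\bs g_i'$ has exchangeable coordinates and is independent of the rounded version of $\bs f$. The variance formula in (F4) gives $\bs f\cdot\bs g_i'/d-\bar f\,\bar g_i'\to0$ in probability. Replace $\bs g_i'$ by $\bs g_i$, and apply the induction hypothesis to $\bar f$.
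\end{proof}

Put $\kappa=d/n$. For a fixed set $V$ of $O(\kappa^{1/8}n)$ words, let $D^+$ consist of $D$ and the vectors $\widetilde{\bs x}_j=\bs x_j+\kappa\widetilde{\bs z}_j$, $j\in V$, with fresh standard Gaussian noise. By (F5), $I(X;D^+\mid D)=o(nd)$. Let $X^{(1)},X^{(2)}$ be independent samples from the law of $X$ given $D^+$. Each pair $(X^{(1)},D^+)$ and $(X^{(2)},D^+)$ has the law of $(X,D^+)$. We continue to write $M=\E[X\mid D]$.

\begin{lemma}\label{lem:orth}
For $i\notin V$, we have $(\bs x_i^{(1)}-\bs m_i)\cdot(\bs x_i^{(2)}-\bs m_i)/d\to0$ in probability.
\end{lemma}

\begin{proof}
For every word let $\Gamma_i=\E[(\bs x_i-\bs m_i)(\bs x_i-\bs m_i)^{\mathsf T}\mid D^+]$. Let $\lambda_i$ be its largest eigenvalue, with unit eigenvector $\bs e_i$. The integers $R_i=\lfloor\bs e_i\cdot(\bs x_i-\bs m_i)\rfloor$ have total entropy $O(n\log d)=o(nd)$. The estimator $\bs m_i+R_i\bs e_i$ has risk at most $\E|\bs x_i-\bs m_i|^2-\E\lambda_i+1$. Lemma~\ref{lem:stable} therefore gives $\sum_i\E\lambda_i=o(nd)$. By symmetry, $\E\lambda_i=o(d)$ for each $i\notin V$. Given $D^+$, the inner product in the statement has second moment $\operatorname{tr}\Gamma_i^2\le\lambda_i\operatorname{tr}\Gamma_i=o_P(d^2)$.
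\end{proof}

\begin{proposition}\label{prop:clt}
Let $\bs i$ have pattern $\bs c$, and let $S^M_{\bs i}$ be the scores \eqref{eq:scores} computed from $M$. Then $S^M_{\bs i}\Rightarrow G_0$. The law of $S_{\bs i}-S^M_{\bs i}$ given $D$ converges weakly, in probability, to the law of $G_1$.
\end{proposition}

\begin{proof}
\emph{Step 1: one word at a time.} Fix $\tau\in\R^{\A}$. For $0\le a\le k$, let $F_a$ be $\exp(\ii\tau\cdot S_{\bs i})$ with $\bs x_{i_b}$ replaced by $\bs m_{i_b}$ for all $b\le a$. Then
\[
 F_{a-1}=F_a\exp\bigl(\ii(\bs x_{i_a}-\bs m_{i_a})\cdot\bs v/\sqrt d\bigr),\qquad
 v_l=\sum_{A\ni a}\tau_A\prod_{b\in A,\,b<a}M_{i_bl}\prod_{b\in A,\,b>a}X_{i_bl}.
\]
The entries of $X$ and $M$ are centered, and $\E M_{il}^2\to q_{c(i)}$ by \eqref{eq:mse}. So Lemma~\ref{lem:lln} gives, in probability,
\[
 \bar v\to0,\qquad|\bs v|^2/d\to\sigma_a^2:=\sum_{A\ni a}\tau_A^2\prod_{b\in A,\,b<a}q_{c_b}.
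\]
Put $\zeta_a=\exp(-(1-q_{c_a})\sigma_a^2/2)$. We will prove that
\begin{equation}\label{eq:onestep}
 \E\bigl|\E[F_{a-1}\mid D]-\zeta_a\E[F_a\mid D]\bigr|\to0 .
\end{equation}
The sum $\sum_a(1-q_{c_a})\sigma_a^2$ telescopes to $\sum_A\tau_A^2(1-q_A)$, and $F_k=\exp(\ii\tau\cdot S^M_{\bs i})$ is a function of $D$. Hence \eqref{eq:onestep} implies
\[
 \E\bigl[e^{\ii\tau\cdot S_{\bs i}}\mid D\bigr]-e^{\ii\tau\cdot S^M_{\bs i}}\,\E e^{\ii\tau\cdot G_1}\to0\quad\text{in }L^1 .
\]
This is the second claim. Taking expectations and using $S_{\bs i}\Rightarrow G$ gives the first.

\emph{Step 2: revealing the later words.} The left side of \eqref{eq:onestep} is the same for all tuples with pattern $\bs c$. We may therefore draw the $i_b$ independently and uniformly from disjoint sets $V_b$ of words of class $c_b$, where
\[
 |V_b|=\lfloor n_{c_b}/(2k)\rfloor\ \ (b<a),\qquad|V_a|=d,\qquad|V_b|=\lceil\kappa^{1/8}n\rceil\ \ (b>a).
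\]
The indices are independent of everything else and are held fixed in conditional expectations. Form $D^+$ with $V=\bigcup_{b>a}V_b$.

Replace $\bs x_{i_b}$ by $\widetilde{\bs x}_{i_b}$ for $b>a$. The new noise is centered and independent across coordinates, so the exponents of $F_{a-1}$ and $F_a$ change by $O(\kappa)$ in $L^2$. After this replacement, $F_a$ and the new version $\widetilde{\bs v}$ of $\bs v$ are functions of $D^+$. It is thus enough to show that
\[
 \E\bigl[\exp\bigl(\ii(\bs x_{i_a}-\bs m_{i_a})\cdot\widetilde{\bs v}/\sqrt d\bigr)\mid D^+\bigr]\to\zeta_a\quad\text{in }L^2 .
\]

\emph{Step 3: two posterior samples.} Let $B$ be the $d\times d$ matrix formed by the rows in $V_a$ of either $X^{(1)}-M$ or $X^{(1)}-X^{(2)}$. Put $s=1-q_{c_a}$ in the first case and $s=2(1-q_{c_a})$ in the second. The mean and the mean squared modulus of the last conditional expectation equal $\E\exp(\ii B_{i_a}\cdot\widetilde{\bs v}/\sqrt d)$ for these two choices. So it suffices to prove, in both cases, that
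\begin{equation}\label{eq:proj}
 B_{i_a}\cdot\widetilde{\bs v}/\sqrt d\Rightarrow\mathcal N(0,s\sigma_a^2).
\end{equation}
Lemmas~\ref{lem:lln} and~\ref{lem:orth} give $|B_{i_a}|^2/d\to s$ in probability, and (F3) gives $\|B\|_{\op}=O_P(\sqrt d)$. The entries of $B$ have second moments at most $2$ and bounded fourth moments. Each row sum has second moment $O(d)$, by independence for $X$ and by Jensen's inequality for $M$.

\emph{Step 4: making the two vectors independent.} Let $T=B+\kappa\Xi$, with a fresh standard Gaussian matrix $\Xi$. It shares the properties just listed, up to constants. By (F5),
\[
 I(T;X,D)\le I(T;B)\le\varepsilon_n\,nd,\qquad\varepsilon_n=\tfrac\kappa2\log(1+2/\kappa^2)\to0 .
\]
Take the copy $(X',D')$ from Proposition~\ref{prop:copy}, and compute $\bs v'$ from $(X',M')$ with the same indices. For $b<a$, the set $V_b$ has size of order $n$, so $\E|\bs m_{i_b}-\bs m'_{i_b}|^2=o(d)$. For $b>a$,
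\[
 \E|\bs x_{i_b}-\bs x'_{i_b}|^2\le C\kappa^{-1/8}\varepsilon_n^{1/4}d=o(d).
\]
Therefore $\E|\widetilde{\bs v}-\bs v'|^2=o(d)$, and
\[
 \frac{B_{i_a}\cdot\widetilde{\bs v}}{\sqrt d}
 =\frac{T_{i_a}\cdot\widetilde{\bs v}}{\sqrt d}+O_P(\kappa)
 =\frac{T_{i_a}\cdot\bs v'}{\sqrt d}+o_P(1).
\]
The first equality holds because $\Xi$ is independent of $\widetilde{\bs v}$. The second is \eqref{eq:avg}, since $i_a$ is independent of $(T,\widetilde{\bs v},\bs v')$. The vector $\bs v'$ is independent of $T_{i_a}$. It has the law of $\bs v$, so its coordinates are exchangeable. Now (F4) gives \eqref{eq:proj}.
\end{proof}

\begin{lemma}\label{lem:loss}
The conclusion of Proposition~\ref{prop:clt} implies $L_n\to J(q)$. Consequently, at every regular point,
\begin{equation}\label{eq:HJ}
 \I(t',h)\le\I(t,h)+(t'-t)J(q(t,h))\qquad\text{for all }t'\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a pattern and a smooth link $W^\circ$ within $\epsilon$ of $W_{\bs c}$ in $L^2(\nu\otimes\mathrm{Law}(G))$. By (A3) and the continuous mapping theorem, their distance in $L^2(\nu\otimes\mathrm{Law}(S_{\bs i}))$ is at most $\epsilon+o(1)$. Keep the data $D$ unchanged, and replace $W_{\bs c}$ by $W^\circ$ in the expressions for $L_n$ and $J$. By \eqref{eq:phi}, the resulting errors vanish as $n\to\infty$ and then $\epsilon\to0$. Let $w^\circ(y,p)=\E W^\circ(y,p+G_1)$. Proposition~\ref{prop:clt} gives
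\begin{equation}\label{eq:smooth}
 \E[W^\circ(y,S_{\bs i})\mid D]-w^\circ(y,S^M_{\bs i})\to0\quad\text{in probability},
\end{equation}
and $S^M_{\bs i}\Rightarrow G_0$. Since $W^\circ$ is bounded, $L_n\to J(q)$ follows. Now pass to the limit in \eqref{eq:tangent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mi}}

It suffices to show that every subsequential limit $\I$ equals $\I^*$. Its initial value is $\I_0(h)=\sum_c\pi_cI_c(2h_c/\pi_c)$. This function is concave and continuously differentiable, and grows at most logarithmically. Also,
\[
 K(q)=\sup_{h\ge0}\{\I_0(h)-h\cdot(\bs1-q)\},\qquad0\le\I(t,h)\le\I_0(h)+Ct .
\]
The first identity and concave duality settle the case $t=0$. Fix $t_0>0$ and $\eta>0$. All gradients below are taken in $h$.

\medskip\noindent\emph{Upper bound.} Let $\xi$ be uniform on $[0,1]^r$, and put $\I_\epsilon(t,h)=\E\,\I(t,h+\epsilon\xi)$. Its gradient $\bs1-\E q(t,h+\epsilon\xi)$ is continuous in $(t,h)$.

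Reveal the binary digits of $\xi$ one at a time, and consider the martingale of conditional means of $q(t,h+\epsilon\xi)$. Since $q$ is nondecreasing in $h$, the two possible values at each step are ordered coordinatewise. By Lemma~\ref{lem:J}, the mean of $J$ does not increase along the martingale. Hence $\E J(q(t,h+\epsilon\xi))\le J(\bs1-\nabla\I_\epsilon(t,h))$. Averaging \eqref{eq:HJ} then gives
\begin{equation}\label{eq:sub}
 \I_\epsilon(t,h)-\I_\epsilon(t',h)\le(t-t')\,J\bigl(\bs1-\nabla\I_\epsilon(t',h)\bigr)\qquad(t'<t).
\end{equation}

Fix $q\in[0,1)^r$. The function $\I_\epsilon(t,h)-h\cdot(\bs1-q)-t(J(q)+\eta)$ attains its maximum on $[0,t_0]\times[0,\infty)^r$. At a maximum we have $\nabla\I_\epsilon\le\bs1-q$, also on the boundary, and so $J(\bs1-\nabla\I_\epsilon)\le J(q)$. If $t>0$ there, then \eqref{eq:sub} shows that a small decrease of $t$ increases the function. So the maximum is at $t=0$, and it is at most $K(q)+C\epsilon$. Letting $\epsilon,\eta\to0$ gives
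\[
 \I(t_0,h)\le K(q)+t_0J(q)+h\cdot(\bs1-q).
\]
This extends to all $q\in[0,1]^r$, because $K$ is nondecreasing and $J$ is continuous.

\medskip\noindent\emph{Lower bound.} Fix $h^0\ge0$. For $t<t_0$ and $h\ge h^0$, define
\[
 g(t,h)=\frac t{t_0}\,\I^*(t_0,h^0)+\Bigl(1-\frac t{t_0}\Bigr)\I_0(\widetilde h),\qquad
 \widetilde h=h^0+\frac{h-h^0}{1-t/t_0}.
\]
Write $\nabla g=\nabla\I_0(\widetilde h)=\bs1-\widetilde q$. By concavity, $K(\widetilde q)=\I_0(\widetilde h)-\widetilde h\cdot(\bs1-\widetilde q)$. Therefore
\begin{equation}\label{eq:g}
 \partial_tg=\frac1{t_0}\bigl[\I^*(t_0,h^0)-K(\widetilde q)-h^0\cdot(\bs1-\widetilde q)\bigr]\le J(\widetilde q).
\end{equation}
For $t_1<t_0$ and $\delta>0$, the function
\[
 \Phi(t,h)=\I(t,h)-g(t,h)+\eta t+\delta\sum_c\Bigl(h_c+\frac1{h_c-h_c^0}\Bigr)
\]
attains its minimum on $[0,t_1]\times\prod_c(h_c^0,\infty)$. Suppose that it does so at a point with $t>0$. There the concave function $\I(t,\cdot)$ is touched from below by a differentiable function. So the point is regular, and $q=q(t,h)$ satisfies $q\le\widetilde q+\delta\bs1$.

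Minimality in $t$, together with \eqref{eq:HJ} for $t'\uparrow t$, gives $J(q)\le\partial_tg-\eta$. By \eqref{eq:g}, this is at most $J(\widetilde q)-\eta$. For small $\delta$ this is impossible, because $J$ is nonincreasing and uniformly continuous. The minimum is therefore at $t=0$, where $\I=g$, and so $\Phi\ge0$.

Let $\delta\to0$ and $\eta\to0$ to get $\I\ge g$. Then let $h\to h^0$ and $t_1\to t_0$ to get $\I(t_0,h^0)\ge\I^*(t_0,h^0)$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

We now have $\I=\I^*$, so the results at regular points hold along the full sequence. At a regular point, every minimizer in \eqref{eq:main} gives a supergradient in $h$, and hence equals $q(t,h)$. By lower semicontinuity, limits of minimizers are minimizers.

\medskip\noindent\emph{Uniqueness.} Let $q$ minimize $K+tJ$, let $(t,h)$ be regular, and let $e_c$ be a coordinate vector. Then
\[
 h_c(1-q_c)\ge\I^*(t,h_ce_c)-\I^*(t,0)\ge h_c(1-q_c(t,h)),
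\]
where the second inequality uses the monotonicity in (F1). So $q(t,h)\ge q$. Letting $h\downarrow0$ along a subsequence produces a minimizer that dominates all the others.

The concave function $\I^*(\cdot,0)$ is differentiable at all but countably many $t$. At such a $t$, all minimizers have the same value of $J$, and hence of $K$. Since $K$ is strictly increasing, they all equal the largest one.

\medskip\noindent\emph{Parts (a) and (b).} Suppose that the minimizer $q$ is unique. Minimizers at nearby parameters converge to $q$, so $\I^*(\cdot,0)$ has derivative $J(q)$ at $t$. Then \eqref{eq:tangent} gives (a). Also, $q(t,h)\to q$ as $h\downarrow0$ through regular points. Every positive $h$ lies between two regular points arbitrarily close to it, so \eqref{eq:mse} and monotonicity give (b).

\medskip\noindent\emph{Part (c).} Choose regular points $h_n\downarrow0$ so slowly that the conclusion of Proposition~\ref{prop:clt} holds for $D=D_{t,h_n}$ with the overlap $q$. The scores have bounded fourth moments, so $\E\Var(S_{\bs i,A}\mid D)\to1-q_A$. Since $D$ contains $Z_t$, the lower bound follows.

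Let $\widehat W^+=\E[W_{\bs i}\mid D]$ and $\widehat W=\E[W_{\bs i}\mid Z_t]$. By (a) and Lemma~\ref{lem:loss}, $L_n(t,0)-L_n(t,h_n)\to0$. Each pattern contributes a nonnegative term to this difference, so
\[
 \E\int\Bigl(\sqrt{\widehat W^+}-\sqrt{\widehat W}\Bigr)^2d\nu\le\E\int\mathcal L(\widehat W^+,\widehat W)\,d\nu\to0 .
\]
Thus $\E\|\widehat W^+-\widehat W\|_{L^1(\nu)}\to0$.

Now assume continuity and injectivity, and take $W^\circ$ as in Lemma~\ref{lem:loss}. The quantity $\|(w_{\bs c}-w^\circ)(\cdot,S^M_{\bs i})\|_{L^1(\nu)}$ is a continuous function of $S^M_{\bs i}$. It therefore converges in law to a variable with mean at most $\epsilon$. Combining this with \eqref{eq:smooth} and letting $\epsilon\to0$, we obtain
\[
 \|\widehat W-w_{\bs c}(\cdot,S^M_{\bs i})\|_{L^1(\nu)}\to0\quad\text{in probability}.
\]
Let $\widehat S$ minimize $\|\widehat W-w_{\bs c}(\cdot,p)\|_{L^1(\nu)}$ over a ball whose radius grows slowly enough with $n$. A continuous injection has a uniformly continuous inverse on each compact ball, and $S^M_{\bs i}$ is tight. Hence $\widehat S-S^M_{\bs i}\to0$ in probability. So the law of $S_{\bs i}-\widehat S$ given $D$ converges to that of $G_1$, and the same holds given $Z_t$ by averaging. Bounded fourth moments give the convergence of the variances. \qed

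\section{Examples}\label{sec:examples}

In this section the coordinates are standard Gaussian. The supremum in \eqref{eq:K} then equals $K_0(q_c)$, where $K_0(q)=-\frac12\log(1-q)-\frac q2$.

\subsection{Co-occurrence counts with unequal frequencies}

Consider \eqref{eq:counts} with $\beta>0$, $n_u$ targets and $n_v$ contexts. Suppose that $1\ll d\ll n$, $N/(n_ud)\to\alpha_u$ and $N/(n_vd)\to\alpha_v$, with $\alpha_u,\alpha_v\in(0,\infty)$. Let $p_i^u=f_u(i/n_u)/n_u$ and $p_j^v=f_v(j/n_v)/n_v$. The profiles $f_u,f_v$ are positive and nonincreasing on $(0,1]$, with integral one. They may be unbounded, as in Zipf's law with exponent below one. Let $(a,b)$ be the largest solution in $[0,1]^2$ of
\begin{equation}\label{eq:fp}
 a=\int f_uq_u,\quad b=\int f_vq_v,\qquad
 q_u=\frac{\beta^2\alpha_ubf_u}{1+\beta^2\alpha_ubf_u},\quad
 q_v=\frac{\beta^2\alpha_vaf_v}{1+\beta^2\alpha_vaf_v}.
\end{equation}

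\begin{corollary}
With $E_{ij}=e^{\beta S_{ij}-\beta^2/2}$, the optimal held-out loss per sample satisfies
\[
 \sum_{i,j}p_i^up_j^v\,\E\,\mathcal L\bigl(E_{ij},\E[E_{ij}\mid Z]\bigr)\to\frac{\beta^2}2(1-ab).
\]
We have $ab>0$ if and only if $\beta^4\alpha_u\alpha_v\int f_u^2\int f_v^2>1$. Suppose also that the profiles are bounded, and that $i/n_u\to x$ and $j/n_v\to x'$, where $x,x'\in(0,1)$ are continuity points of $f_u,f_v$. Then $\E\Var(S_{ij}\mid Z)\to1-q_u(x)q_v(x')$.
\end{corollary}

\begin{proof}
Eliminating $b$ from \eqref{eq:fp} gives $a=F(a)$, where $F$ is strictly concave, $F(0)=0$ and $F'(0)=\beta^4\alpha_u\alpha_v\int f_u^2\int f_v^2$. There is thus at most one positive solution, and it exists exactly when $F'(0)>1$. Since $F(a)/a$ is strictly decreasing, the largest solution is continuous in $(\alpha_u,\alpha_v)$ and under $L^1$ convergence of the profiles.

First take step profiles, which need not have integral one, and use the steps as classes. For $G_0\sim\mathcal N(0,Q)$ we have $\E\phi(e^{\beta G_0-\beta^2Q/2})=\beta^2Q/2$. So $K+tJ$ is a positive multiple of
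\[
 \frac{\beta^2}2\Bigl(\int f_u\int f_v-\int f_uq_u\int f_vq_v\Bigr)+\frac1{\alpha_u}\int K_0(q_u)+\frac1{\alpha_v}\int K_0(q_v).
\]
Since $K_0'(q)=q/(2(1-q))$, every minimizer solves \eqref{eq:fp}. If $F'(0)>1$, a second-order expansion with $q_u\propto f_u$ and $q_v\propto f_v$ shows that zero is not a minimizer. The minimizer is therefore unique and equals the largest solution. Theorem~\ref{thm:risk} applies, including the injectivity condition in (c).

For general profiles, round them down to step functions. The counts split by thinning into the counts of the rounded model and a conditionally independent remainder. By (F2), the remainder carries information at most a constant times its expected size. This is an arbitrarily small fraction of $N$ when the steps are fine. Hence the mutual information converges to the limit of the step formulas. It is concave in $N$, and the limit has the continuous derivative $\beta^2(1-ab)/2$. This proves the first claim.

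For bounded profiles, round both down and up. Thinning places $\E\Var(S_{ij}\mid Z)$ between its values in the two step models. Their limits agree as the steps are refined.
\end{proof}

The target word $i$ has $N_i=Np_i^u$ expected occurrences, and \eqref{eq:fp} gives it the overlap
\[
 q_i=\frac{N_i}{N_i+d/(\beta^2b)} .
\]
A word is thus half learned after $d/(\beta^2b)$ occurrences, where $b$ is the average overlap of a context in the corpus. For Zipf exponents in $[1/2,1)$, the integral of $f_u^2$ is infinite, so every positive number of samples per parameter improves the prediction.

\subsection{A sharp threshold for log-concave links}

Take one class and $k=2$. Normalize the link by $\E\int W(y,G)\,d\nu=1$, so that there are about $tnd$ samples. Put
\[
 m_2=\E\int G^2W(y,G)\,d\nu,\qquad\Lambda=\int\frac{(\E[G\,W(y,G)])^2}{\E W(y,G)}\,d\nu .
\]

\begin{corollary}
Assume (A1)--(A3). Suppose that each $W(y,\cdot)$ is log-concave, $m_2\ge1$ and $\Lambda>0$. If $0<t\le1/(2\Lambda)$, then nothing is learned: $L_n(t,0)\to J(0)$ and $\E\Var(S_{ij}\mid Z_t)\to1$. If $t>1/(2\Lambda)$, then $\limsup_nL_n(t,0)<J(0)$.
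\end{corollary}

The condition $m_2\ge1$ holds whenever pairs are sampled uniformly and passed through a channel. So the corollary covers matrix completion with Gaussian noise, logistic labels or signs. It also covers sparsified geometric graphs, where $W\propto1_{\{s>s_0\}}$ with $s_0\ge0$.

\begin{proof}
We have $J(q)=\Psi(1)-\Psi(q^2)$, with $\Psi$ as in Lemma~\ref{lem:J}. Tilt the law of $(y,G)$ by $W$. Under the tilted law, let $v(\gamma)$ be the minimum mean square error of $G$ given $y$ and $\sqrt\gamma\,G+z$. Then $\Lambda=m_2-v(0)$.

The difference $\Psi(Q)-\Psi(0)$ is the mean relative entropy of the law of $\sqrt\gamma\,G+z$ given $y$ with respect to $\mathcal N(0,1+\gamma)$, where $\gamma=Q/(1-Q)$. By the I-MMSE relation \cite{gsv},
\[
 2\bigl(\Psi(Q)-\Psi(0)\bigr)=-\log(1-Q)+(m_2-1)Q-\int_0^{Q/(1-Q)}v(\gamma)\,d\gamma .
\]
As $Q\to0$, this equals $\Lambda Q+o(Q)$, while $K_0(q)\sim q^2/4$. For $t>1/(2\Lambda)$ we therefore have $\I^*(t,0)<tJ(0)$. By \eqref{eq:tangent}, $L_n(t,0)\le\I_n(t,0)/t$, and the second claim follows.

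By log-concavity and the Brascamp--Lieb inequality, the posterior variance of $G$ is at most $1/(1+\gamma)$. The derivative $v'$ is minus the mean square of this variance \cite{payaro}, so $v'\ge-v/(1+\gamma)$. Hence $v(\gamma)\ge v(0)/(1+\gamma)$. Since $m_2\ge1$, it follows that $2(\Psi(Q)-\Psi(0))\le-\Lambda\log(1-Q)$. For $t\le1/(2\Lambda)$ and $0<q<1$, we get
\[
 K_0(q)+tJ(q)-tJ(0)\ge K_0(q)+\tfrac14\log(1-q^2)=\tfrac12(\operatorname{artanh}q-q)>0 .
\]
So zero is the unique minimizer, and Theorem~\ref{thm:risk} gives the first claim.
\end{proof}

\section{Conclusions}

For every dimension $1\ll d\ll n$, the best possible accuracy of an embedding learned from order $nd$ samples is given by one finite-dimensional minimization. The formula separates the prior from the link, and it shows how the accuracy of a word depends on its frequency.

Several questions are not settled here. We do not determine when the optimal error can be reached in polynomial time. We assume that the link and the dimension are known. Finally, our frequency profiles exclude Zipf exponents of one or more, where a vanishing fraction of the words accounts for most of the corpus.

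\end{document}
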